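# Support Recovery from Gaussian Measurements Is P-Hard on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding pursuit (HTP) finds the support of a sparse signal from the large entries down to the small ones. We show that, under the planted sparse vector conjecture, no algorithm can avoid this sequential behavior unless all computation can be parallelized. We take an i.i.d. Gaussian design, no noise, and an i.i.d. sparse signal whose non-zeros occupy $L$ scales. The restricted condition number tends to one, and HTP succeeds in $\mathcal O(L)$ iterations. We prove that a polynomial-size decoder of depth $T$ for this distribution would convert *every* Boolean circuit of depth $\Theta(L)$ and prescribed polynomial size into a polynomial-size circuit of depth $T+\mathcal O(\log d)$, where $d$ is the dimension. The decoder may spend any polynomial time preprocessing the design. In particular, support recovery is possible in polylogarithmic parallel time if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. The proof hides a garbled circuit in a matrix that looks Gaussian.

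## 1. Introduction

Recovering an $s$-sparse vector $\bar x\in\mathbb R^d$ from $y=A\bar x$ is the basic problem of compressed sensing, and Gaussian designs are its standard tractable case. Basis pursuit solves it (Candès & Tao, 2005). So does HTP (Foucart, 2011), which repeats

$$
S^{t+1}=\operatorname{supp}\big(x^t-\eta\nabla F(x^t),\,k\big),\qquad x^{t+1}=\operatorname*{arg\,min}_{\operatorname{supp}(x)\subset S^{t+1}}F(x),
$$

where $\operatorname{supp}(\cdot,k)$ selects the $k$ largest magnitudes. For least squares, an iteration consists of linear algebra and sorting, so it takes polylogarithmic parallel time. The sequential cost lies in the number of iterations.

Bouchot et al. (2016) bounded that number by $\mathcal O(s)$ under the restricted isometry property (RIP). Shen & Li (2017) treated general functions and inexact subproblems. They argued informally that the dependence on $s$ is nearly unavoidable, and they asked for a lower bound. They also pointed out that $F$ is only a proxy, which the user is free to choose. A lower bound for HTP alone would therefore leave the main question open, since another proxy, a second-order method or a network trained on $A$ might be much faster. *Is support recovery itself sequential?*

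An unconditional answer would separate $\mathsf P$ from $\mathsf{NC}$, so the appropriate goal is a reduction from circuit evaluation. The difficulty is that the usual linear encoding of a gate gives the matrix a sparse null vector, which RIP forbids. A Gaussian matrix, moreover, appears to leave no room for a circuit at all.

### 1.1. Contribution

We give such a reduction, assuming that a sparse vector planted in a random subspace is hard to detect. It maps worst-case circuits to random noiseless instances. It applies to all polynomial-size decoders, which may read the whole design and train on it. The depth of the simulated circuits matches the iteration count of HTP up to a constant factor.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A *standard* matrix or vector has i.i.d. $\mathcal N(0,1)$ entries. Two laws are *$\delta$-close* if their total variation distance is at most $\delta$. A probability is *negligible* if it is at most $\exp(-n^{\Omega(1)})$, for the size parameter $n$ defined below. Circuits are Boolean and non-uniform, with fan-in two. Their size counts inputs and gates.

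### 1.3. Roadmap

Section 2 specifies the assumption and the model. Section 3 states the main theorem, and Section 4 applies it to estimation. Section 5 explains the reduction and Section 6 concludes. The appendix contains the complete proofs.

## 2. Problem Setup and Preliminary Results

A random matrix with $w$ columns is *null* if it is standard. It is *$\rho$-planted* if it equals $[v\ \ G]\,O$, where $G$ is standard, $O$ is a uniform orthogonal matrix, and the entries of $v$ are $\mathcal N(0,1/\rho)$ with probability $\rho$ and zero otherwise. All these variables are independent.

**Conjecture (PSV).** *There are constants $\beta>\gamma>0$ with the following property. Consider $\lfloor w^{1+\beta}\rfloor\times w$ matrices, given to any polynomial number of bits, and let $\rho=w^{-\gamma}$. For every polynomial-size circuit family and all large $w$, the acceptance probabilities on null and $\rho$-planted matrices differ by at most $1/2$.*

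This is the detection problem of Mao & Wein (2021, Problem 1.6), posed for non-uniform circuits. They prove that low-degree tests fail, and expect all efficient algorithms to fail, in a regime that includes every pair with $\beta+2\gamma<1$. We need only one pair. The known lattice attacks (Zadik et al., 2022; Diakonikolas & Kane, 2022) require a discrete $v$ and do not apply here.

Fix such $\beta,\gamma$, and an integer $C$ with $C\gamma\ge20$ and $C(\beta-\gamma)\ge6$. Let $r\to\infty$, let $1\le L=L(r)\le r$, and put

$$
n=rL,\quad w=n^C,\quad \rho=w^{-\gamma},\quad D=\lceil 2w/\rho\rceil,\quad N=n^2w,\quad d=2nD,\quad \epsilon=D^{-2}.
$$

All dimensions are polynomial in $n$. We have $\rho\le n^{-20}$ and $N/D\le n^{-18}$.

**Definition 1 (Gaussian model with $L$ scales).** The design $A\in\mathbb R^{N\times d}$ is standard. The entries of $\bar x$ are i.i.d. and independent of $A$. Each is zero with probability $1-\rho/2$. Otherwise it equals $\epsilon^{2J}g$, with $J$ uniform on $\{1,\dots,L\}$ and $g\sim\mathcal N(0,1)$ independent. We observe $A$ and $y=A\bar x$.

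**Definition 2 (Decoder).** A decoder consists of two circuits of size $\mathrm{poly}(n)$. The *offline* circuit reads $A$ and produces an advice string. The *online* circuit reads the advice and $y$, and outputs a subset of $\{1,\dots,d\}$. Real inputs are rounded down to multiples of $2^{-B}$ and clipped to $[-2^B,2^B]$, for any chosen $B=\mathrm{poly}(n)$. The *depth* of the decoder is that of its online circuit.

By the usual standards, this model is very easy.

**Proposition 1.** *With probability $1-o(1)$, the sparsity is $s=\Theta(nw)$ and $s\le k:=3nw$, and the restricted condition number of order $3k$ is $1+o(1)$. With the same probability, HTP with $F(x)=\|y-Ax\|^2/(2N)$, $\eta=1$ and $x^0=0$ returns $\bar x$ in $\mathcal O(L)$ iterations. Moreover, some decoder of depth $\mathcal O(L\log n)$ recovers the support with probability $1-o(1)$.*

## 3. Main Results

**Theorem 2.** *Assume PSV. There is an absolute constant $C_0$ for which the following holds. Suppose that, for all large $r$, a decoder of depth $T=T(r)$ outputs $\operatorname{supp}(\bar x)$ in the model of Definition 1 with probability at least a positive constant. Then, for all large $r$, every circuit of size at most $r/C_0$ and depth at most $L/C_0$ is equivalent to a circuit of size $\mathrm{poly}(n)$ and depth*

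$$T+\mathcal O(\log n).$$

The new circuit is correct on every input, although the decoder needs to succeed on only a constant fraction of random instances.

**Corollary 3.** *Assume PSV, and consider decoders with constant success probability.*

1. *For $L=r$, decoders of polylogarithmic depth exist if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.*
2. *Let $L=r^{\Omega(1)}$ and $0<\tau<1$. Suppose that some circuit family of size at most $r/C_0$ and depth at most $L/C_0$ has no equivalent polynomial-size family of depth $\mathcal O(L^{1-\tau})$. Then no decoder has depth $\mathcal O(L^{1-\tau})$.*

**Iteration complexity.** No general method is known that reduces circuit depth from $L$ to $L^{1-\tau}$ while keeping the size polynomial. If none exists, then any method whose iterations have polynomial size and polylogarithmic depth needs $L^{1-\tau}/\mathrm{polylog}(n)$ iterations for suitable $r=\mathrm{poly}(L)$. HTP needs $\mathcal O(L)$, so changing the proxy function or the algorithm cannot improve the exponent.

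**Conditions.** The instances are noiseless and almost perfectly conditioned. Since $\nabla F(\bar x)=0$, they satisfy condition (3) of Shen & Li (2017) on the smallest non-zero entry. The hardness comes from the dynamic range of the signal, which is $n^{\Theta(L)}$.

**Comparison to prior work.** Hardness results for sparse regression rely on poorly conditioned designs (Natarajan, 1995) or concern the dependence on the condition number (Lin et al., 2026). They do not address parallel time on instances that are easy sequentially. The lower bounds on parallel time in Table 1 use worst-case inputs or restrict the algorithm.

*Table 1. Lower bounds on sequential cost.*

| Result | Instances | Algorithms covered |
|---|---|---|
| Dobkin et al. (1979) | worst-case linear programs | all, by P-hardness |
| Nemirovski (1994) | nonsmooth convex functions | oracle methods |
| Liu et al. (2019) | sparse regression | one unrolled architecture |
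| **Theorem 2** | Gaussian design, random signal | all, by P-hardness under PSV |

The closest idea comes from cryptography. Bitansky et al. (2016) use randomized encodings to turn worst-case sequential computations into time-lock puzzles. We follow their strategy, with the wire labels of Yao's garbled circuits (Yao, 1986) and a gate-by-gate hybrid argument (Lindell & Pinkas, 2009). Planted sparse vectors in or near the kernel also underlie the hardness of certifying RIP (Ding et al., 2021). What is new here is a real linear garbling whose output looks like an ordinary compressed sensing instance.

**Weakness.** The theorem is conditional on PSV, for which low-degree bounds are evidence and not proof. It is also asymptotic, with a large exponent $C$. The bound is nearly tight in $L$, but $L$ is at most a small power of $s$. We do not prove that depth linear in $s$ is necessary.

## 4. Statistical Results

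The theorem also limits parameter estimation. Put $x_*=\epsilon^{2L}/d^2$, so that $\log(1/x_*)=\Theta(L\log n)$.

**Corollary 4.** *Theorem 2 also holds for decoders that output a vector $\hat x$ with $\|\hat x-\bar x\|<x_*/2$ with constant probability.*

Given $\mathcal O(L\log n)$ bits of the data, any estimator with the usual RIP error bound reaches this accuracy. The corollary therefore covers high-accuracy solvers for basis pursuit denoising, as well as networks trained in polynomial time on $A$. It also covers every algorithm that is guaranteed to work on all RIP instances, however small the fixed RIP constant.

## 5. Proof Sketch

Each wire of the circuit owns two blocks of columns, one for each truth value. Each block contains a secret sparse set. The signal is supported on the sets of the true values, with smaller entries on deeper wires. Its support is thus a transcript of the computation.

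The difficulty is to produce $y$ without running the computation. Consider a gate with input bits $\sigma_a,\sigma_b$. Take vectors $f_0,f_1$ supported on the two secret sets of wire $a$, and add $\sigma_bf_{\sigma_a}$ to the signal. This leaves the support unchanged, and

$$\sigma_bf_{\sigma_a}=\sigma_bf_0+\sigma_a\sigma_b(f_1-f_0).$$

We plant one linear relation among the columns of $A$, so that the product term cancels everything the gate's output contributes to $y$. After this is done for all gates, $y$ is an affine function of the circuit's inputs.

The resulting matrix violates RIP. We show that no efficient decoder can tell, by removing the relations one at a time. In each step the decoder may know the active set of wire $a$. However, the added vector is masked by the larger entries already on that set, and the inactive set is hidden by PSV.

The main technical task is to derive this last claim from PSV for *both* truth values with a single distribution of matrices. This is needed because $A$ is fixed before the input is known. Lemmas 5 and 6 carry it out.

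## 6. Conclusion and Future Work

Under PSV, recovering $L$ scales of a random sparse signal is as hard to parallelize as an arbitrary computation of depth $\Theta(L)$. It remains open whether depth $s^{1-o(1)}$ can be forced, and whether P-hardness for worst-case RIP matrices holds without an average-case assumption.

## Appendix A. Technical Lemmas

Throughout, $n$ is large. We use five standard facts.

* **(F1)** $\mathcal N(\mu,\Gamma)$ and $\mathcal N(0,I)$ are $\mathcal O(\|\mu\|+\|\Gamma-I\|_F)$-close, by Pinsker's inequality.
* **(F2)** For $i\ge j$, the singular values of a standard $i\times j$ matrix are within $\sqrt j+t$ of $\sqrt i$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010).
* **(F3)** If $\Phi$ is a $K$-Lipschitz function of a standard matrix, then $\mathbb Ee^{t(\Phi-\mathbb E\Phi)}\le e^{t^2K^2/2}$ for all real $t$ (Gaussian concentration).
* **(F4)** For $N\le D/2$, the first $N$ coordinates of a uniform unit vector in $\mathbb R^D$ are $\mathcal O(N/D)$-close to $\mathcal N(0,I/D)$ (Diaconis & Freedman, 1987). Hence, for a standard $N\times D$ matrix $Y$ and a fixed unit vector $u$, the law of $Yu$ given $YY^\top=W$ is $\mathcal O(N/D)$-close to $\mathcal N(0,W/D)$.
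* **(F5)** $\mathrm{Bin}(j,p)$ and $\mathrm{Poisson}(jp)$ are $p$-close (Barbour & Hall, 1984).

For $p\in\mathbb R^N$ and a unit vector $u$, let $\mathcal G(p,u)$ be the law of $pu^\top+G(I-uu^\top)$, with $G$ standard. This is a standard matrix conditioned to map $u$ to $p$.

### A.1. Changing the covariance of a hidden image

The first lemma chooses a direction $u$, depending on a standard matrix $X$, so that $Xu$ has a prescribed covariance.

Let $w\le m\le3w$, and let $\Sigma\in\mathbb R^{N\times N}$ be symmetric with $\|\Sigma-I\|\le\delta:=n^{-8}$. For $X\in\mathbb R^{N\times m}$ define

$$
\Omega=\Sigma^{-1}-I,\qquad \mu=m-2-\operatorname{tr}(I-\Sigma),\qquad H=\mu I+X^\top\Omega X .
$$

Let $\mathcal E=\{\|X\|\le3\sqrt N\}$. Since $\|\Omega\|\le2\delta$ and $\delta N/m\le n^{-6}$, we have $0.9mI\preceq H\preceq1.1mI$ on $\mathcal E$. Set $M(X,\Sigma)=\sqrt{m-2}\,H^{-1/2}$ on $\mathcal E$, and $M(X,\Sigma)=I$ elsewhere.

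**Lemma 5.** *Let $X$ be standard, and let $e$ be an independent uniform unit vector in $\mathbb R^m$. Put $M=M(X,\Sigma)$, $\psi=\|Me\|$ and $u=Me/\psi$.*

1. *The law of $(X,u)$ is $\mathcal O(n^{-7})$-close to the following one: $u$ is uniform, $p\sim\mathcal N(0,\Sigma)$ is independent of $u$, and $X\sim\mathcal G(p,u)$.*
2. *On $\mathcal E$ we have $\psi^{-2}=1+\Delta(Xu)$, where*
$$\Delta(p)=\frac{p^\top\Omega p-\operatorname{tr}(I-\Sigma)}{m-2}.$$
*For $p\sim\mathcal N(0,\Sigma)$, we have $\mathbb E|\Delta(p)|=\mathcal O(n^{-6}N^{-1/2})$.*

*Proof.* By (F2), $\mathcal E$ fails with negligible probability. Given $X\in\mathcal E$, the vector $u$ is distributed as $q/\|q\|$, where $q\sim\mathcal N(0,H^{-1})$. We compare the law of $(X,q)$ with the weight

$$
\nu(X,q)=\exp\Big(-\tfrac12\|X\|_F^2-\tfrac\mu2\|q\|^2-\tfrac12(Xq)^\top\Omega(Xq)\Big).
$$

Under the normalized restriction of $\nu$ to $\mathcal E$, the conditional law of $q$ is again $\mathcal N(0,H^{-1})$. The marginal of $X$ is the standard law on $\mathcal E$ reweighted by $e^{-\Phi}$, where $\Phi=\frac12\log\det H$. On the convex set $\mathcal E$,

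$$\|\nabla\Phi\|_F=\|\Omega XH^{-1}\|_F\le K:=7\delta\sqrt{N/m}=\mathcal O(n^{-7}).$$

Extend $\Phi$ to a $K$-Lipschitz function on all matrices. By (F3) and Jensen's inequality,

$$\mathbb Ee^{-2\Phi}\big/(\mathbb Ee^{-\Phi})^2\le e^{2K^2}.$$

The reweighting therefore has $\chi^2$-divergence $\mathcal O(K^2)$, and it changes the law by $\mathcal O(K)$.

Given any $X\in\mathcal E$, the event $\mathcal J=\{1/2\le\|q\|^2\le2\}$ fails with negligible probability. Thus the law of $(X,q)$ is $\mathcal O(K)$-close to the normalized restriction of $\nu$ to $\mathcal E\cap\mathcal J$.

Now restrict $\nu$ to $\mathcal J$ alone, and write $q=\sqrt\tau\,u$. Under this law, $u$ is uniform and independent of $\tau$. Given $(\tau,u)$, we have $X\sim\mathcal G(p,u)$ with $p\sim\mathcal N(0,(I+\tau\Omega)^{-1})$. In particular $\mathcal E$ again fails with negligible probability, so it suffices to study this law.

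Up to a constant, the log-density of $\tau\in[1/2,2]$ is

$$(m/2-1)\log\tau-\mu\tau/2-\tfrac12\log\det(I+\tau\Omega).$$

Its derivative vanishes at $\tau=1$, because $\Omega(I+\Omega)^{-1}=I-\Sigma$. Its second derivative is at most $-(m-2)/8+8N\delta^2\le-m/10$. Integration by parts gives $\mathbb E(\tau-1)^2\le10/m$. By (F1), replacing $(I+\tau\Omega)^{-1}$ with $\Sigma$ costs

$$\mathcal O\big(\mathbb E|\tau-1|\cdot\|\Omega\|_F\big)=\mathcal O\big(\delta\sqrt{N/m}\big).$$

This proves part 1.

For part 2, the equation $\|e\|=1$ reads $\psi^2u^\top Hu=m-2$, which is the stated identity. When $p\sim\mathcal N(0,\Sigma)$, the variable $p^\top\Omega p$ has mean $\operatorname{tr}(I-\Sigma)$ and variance $2\|I-\Sigma\|_F^2\le2N\delta^2$. Finally, $\delta\sqrt N/m\le n^{-6}N^{-1/2}$. ∎

### A.2. Two blocks with a hidden relation

A *random set* contains each element of $\{1,\dots,D\}$ independently with probability $\rho$. Its size lies in $[w,3w]$ except with negligible probability. Objects left undefined on negligible events may be set to zero. Let $\varsigma=n^{-3}N^{-1/2}$.

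**Definition 3 (Linked pair with offset $z\in\mathbb R^N$).** Independently draw:

* random sets $S_0,S_1$, and uniform unit vectors $u_0,u_1$ supported on them;
* $\zeta,\xi\sim\mathcal N(0,1)$ and $p_0\sim\mathcal N(0,I_N)$.

Put $\lambda=e^{\varsigma\zeta}$ and define $p_1$ by

$$\lambda^{-1}p_1-\lambda p_0=\xi z.\tag{1}$$

Finally, draw the $N\times D$ matrices $A_\alpha\sim\mathcal G(p_\alpha,u_\alpha)$ independently for $\alpha=0,1$.

In an *unlinked pair*, $A_0$ and $A_1$ are instead standard and independent of each other and of everything else.

**Lemma 6.** *Fix $\alpha\in\{0,1\}$ and $\|z\|\le n^{-3}$. There is a randomized map from $D\times w$ matrices $V$ to triples $(S_\alpha,A_0,A_1)$, whose output law depends only on the column span of $V$, such that:*

1. *for null $V$, the output is $\mathcal O(n^{-3})$-close to that of an unlinked pair;*
2. *for $\rho$-planted $V$, it is $\mathcal O(n^{-3})$-close to that of a linked pair with offset $z$.*

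*Proof.* **Symmetry.** Given $(\zeta,\xi)$, Definition 3 has $p_1\sim\mathcal N(\lambda\xi z,\lambda^4I)$. By (F1), the law changes by $\mathcal O(\varsigma\sqrt N+\|z\|)=\mathcal O(n^{-3})$ if we instead draw $p_1$ standard and solve (1) for $p_0$. Equation (1) is preserved when we exchange the indices and negate $\zeta$ and $\xi$. A linked pair is therefore $\mathcal O(n^{-3})$-close to its mirror image, and it suffices to treat $\alpha=1$.

**The map.**

1. Draw $S_1$ and let $m=|S_1|$. Append $m-w$ standard columns to $V$. Let $\Lambda\in\mathbb R^{D\times m}$ be a uniformly random orthonormal basis of the resulting span.
2. Independently draw $W$ with the law of $YY^\top$ for a standard $N\times D$ matrix $Y$, and draw standard $X\in\mathbb R^{N\times m}$, $\omega\in\mathbb R^m$ and $\zeta\in\mathbb R$. With $\Sigma=W/D$ and $\lambda=e^{\varsigma\zeta}$, put
$$Z=\lambda^{-2}XM(X,\Sigma)-\lambda^{-1}z\omega^\top .$$
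3. Draw $Q\in\mathbb R^{N\times D}$ uniformly subject to $QQ^\top=I$ and $Q\Lambda=0$. Set
$$A_0=Z\Lambda^\top+(W-ZZ^\top)^{1/2}Q .$$
4. Let $A_1$ equal $X$ on the columns in $S_1$, and be standard elsewhere.

Except with negligible probability, $w\le m\le3w$, $\|\Sigma-I\|\le\delta$ and $\|Z\|=\mathcal O(\sqrt N)$, by (F2). All steps are then defined, and

$$A_0A_0^\top=W,\qquad A_0\Lambda=Z .$$

**Null input.** Given $(S_1,W,X,Z)$, the columns of $[\Lambda\ \ Q^\top]$ form a uniform orthonormal frame. Hence $A_0$ is uniform subject to $A_0A_0^\top=W$. This conditional law depends only on $W$, so $A_0$ is standard and independent of $(S_1,A_1)$.

**Planted input.** Let $u_0=v/\|v\|$ be the planted direction. It has the law required by Definition 3. Write $u_0=\Lambda e$. Given $m$, the unit vector $e$ is uniform and independent of $u_0$.

Condition on $u_0,e,S_1$ and the variables of step 2. The law of $A_0$ is then invariant under right multiplication by orthogonal matrices that fix $u_0$. These matrices act transitively on

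$$\{Y:\ YY^\top=W,\ Yu_0=p_0\},\qquad p_0:=Ze,$$

so $A_0$ is uniform on this set. The same holds in Definition 3, conditionally on $W=A_0A_0^\top$, $p_0$ and $u_0$. It remains to compare the two laws of $(S_1,W,X,p_0)$. Both are independent of $u_0$.

Write $M(X,\Sigma)e=\psi u_1$ with $\|u_1\|=1$, identifying $\mathbb R^m$ with the coordinates in $S_1$. Put $p_1=Xu_1$ and $\xi=\langle\omega,e\rangle$. Then $(\zeta,\xi)$ is standard and independent of $(S_1,W,X,e)$, and

$$p_0=\lambda^{-2}\psi p_1-\lambda^{-1}\xi z.\tag{2}$$

We make three changes, each costing $\mathcal O(n^{-3})$ in total variation.

*First*, by Lemma 5, we may assume that given $(S_1,W)$ the vector $u_1$ is uniform, $p_1\sim\mathcal N(0,\Sigma)$ is independent of it, $X\sim\mathcal G(p_1,u_1)$, and $\psi^{-2}=1+\Delta(p_1)$.

*Second*, we remove $\psi$. Put $\zeta'=\zeta-(\log\psi)/(2\varsigma)$ and $\xi'=\psi^{-1/2}\xi$. In these variables, (2) is exactly (1). Given $(S_1,W,X,u_1)$, the pair $(\zeta',\xi')$ is $\mathcal O(|\Delta(p_1)|/\varsigma)$-close to standard, by (F1). This bound has mean $\mathcal O(n^{-3})$ by Lemma 5. We may therefore take $\psi=1$ in (2).

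*Third*, given $(S_1,u_1,W,\zeta,\xi)$, we now have $p_0\sim\mathcal N(-\lambda^{-1}\xi z,\lambda^{-4}\Sigma)$. By (F1), replacing this law with $\mathcal N(0,\Sigma)$ costs $\mathcal O(n^{-3})$ on average. By (F4), we may then replace it with the law of $Yu_0$ given $YY^\top=W$.

After these changes, $(W,p_0)$ is distributed as for a standard matrix, independently of $(S_1,u_1,\zeta,\xi)$. The vector $p_1$ is determined by (1), and $X\sim\mathcal G(p_1,u_1)$. This is the law in Definition 3. ∎

## Appendix B. Proof of Theorem 2

### B.1. Normal form

We use circuits with wires $1,\dots,n$, ordered by a level $\ell(i)\in\{1,\dots,L\}$, with exactly $r$ wires on each level. A wire is either a *source* (an input or a constant) or a *gate*. A gate $c$ has a *control* wire $a(c)$ and a *data* wire $b(c)$, both on lower levels. Its value is

$$\sigma_c=1-\sigma_{a(c)}\sigma_{b(c)}.$$

We require the map $c\mapsto a(c)$ to be injective.

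Every circuit in Theorem 2 can be put in this form. First rewrite it with NAND gates. Then replace each control wire $i$ by a private copy $\mathrm{NAND}(1,\mathrm{NAND}(1,\sigma_i))$, whose two controls are fresh constant wires. Size and depth grow by constant factors, which determine $C_0$. Finally, fill the levels with unused constant sources.

### B.2. The garbled instance

Partition the $d$ coordinates into blocks $I_{i,\alpha}$ of size $D$, for $1\le i\le n$ and $\alpha\in\{0,1\}$. In each block, draw a random set $S_{i,\alpha}$. On that set, independently draw a standard vector $g_{i,\alpha}$ and a uniform unit vector $u_{i,\alpha}$. We regard both as vectors in $\mathbb R^d$.

For each gate $c$, draw standard $\zeta_c,\xi_c$, and put $\lambda_c=e^{\varsigma\zeta_c}$ and $\theta_c=\epsilon^{2\ell(c)-1}$. Define

$$
f_{c,0}=\frac{\theta_c\lambda_c}{\xi_c}\,u_{a(c),0},\qquad f_{c,1}=\frac{\theta_c}{\lambda_c\xi_c}\,u_{a(c),1},
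$$

and, for every wire $i$,

$$
h_i=\epsilon^{2\ell(i)}(g_{i,1}-g_{i,0})+\sum_{c:\,b(c)=i}f_{c,0}.
$$

The two column blocks of every wire that is not a control are standard. The other blocks are generated by visiting the gates in decreasing order. At gate $c$, the blocks of $a(c)$ form a linked pair. It uses the sets and unit vectors of wire $a(c)$, the scalars $\zeta_c,\xi_c$, and the offset

$$z_c=\theta_c^{-1}Ah_c .$$

This is well defined, because $h_c$ is supported on the blocks of wire $c$ and of wires $a(c')$ with $c'>c$. All of these have already been generated. Equation (1) now gives

$$A(f_{c,1}-f_{c,0})=Ah_c\qquad\text{for every gate }c.\tag{3}$$

Nothing so far depends on the input of the circuit.

Given an input, let $\sigma$ be the resulting wire values and define

$$
x(\sigma)=\sum_i\epsilon^{2\ell(i)}g_{i,\sigma_i}+\sum_{\text{gates }c}\sigma_{b(c)}f_{c,\sigma_{a(c)}}.\tag{4}
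$$

Almost surely, its support is $\bigcup_iS_{i,\sigma_i}$.

**Lemma 7.** *Let $x_\circ=\sum_i\epsilon^{2\ell(i)}g_{i,0}+\sum_c(f_{c,1}-f_{c,0})$. For every input,*

$$Ax(\sigma)=Ax_\circ+\sum_{\text{sources }i}\sigma_i\,Ah_i .$$

*Proof.* Since $\sigma_{a(c)}\sigma_{b(c)}=1-\sigma_c$, we have

$$\sigma_{b(c)}f_{c,\sigma_{a(c)}}=\sigma_{b(c)}f_{c,0}+(1-\sigma_c)(f_{c,1}-f_{c,0}).$$

Substituting this in (4) gives

$$x(\sigma)=x_\circ+\sum_{\text{sources }i}\sigma_ih_i+\sum_{\text{gates }c}\sigma_c\,(h_c-f_{c,1}+f_{c,0}).$$

By (3), $A$ annihilates the last sum. ∎

### B.3. The decoder succeeds on garbled instances

To *run the decoder* on a pair $(A,x)$, we proceed as follows. We form $y=Ax$ and permute the columns of $A$ uniformly at random. Before rounding, we add an independent uniform *dither* from $[0,2^{-B-n}]$ to every entry of $A$ and $y$. Success means that the output is the correspondingly permuted support of $x$.

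In the model of Definition 1, this procedure changes the success probability by $o(1)$. Indeed, the model is permutation invariant. Moreover, with probability $1-o(1)$ over $\bar x$, every observed entry is Gaussian with standard deviation at least $\epsilon^2$. The dither then changes a rounded entry with negligible probability.

The dither also makes rounding stable:

> **(R)** Computing the dithered entries with error at most $2^{-B-2n}$ changes the decoder's input with negligible probability, whatever $(A,x)$ is.

**Lemma 8.** *Assume PSV. Uniformly over circuits in normal form and their inputs, the success probability on $(A,x(\sigma))$ differs by $o(1)$ from that in the model of Definition 1.*

*Proof.* Fix the circuit and its input. For $1\le j\le n+1$, define the hybrid $\mathcal H_j$ by making two changes for every gate $c<j$: the blocks of $a(c)$ are unlinked, and the term of gate $c$ is omitted from the second sum in (4). Let $\pi_j$ be the success probability in $\mathcal H_j$. The hybrid $\mathcal H_1$ is the garbled instance.

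**Step 1: the last hybrid.** In $\mathcal H_{n+1}$, the matrix is standard and independent of the signal. The numbers of non-zeros on the $L$ scales are independent $\mathrm{Bin}(rD,\rho)$ variables. In Definition 1, a $\mathrm{Bin}(2nD,\rho/2)$ total is split uniformly among the scales. By (F5) and Poisson splitting, these two count vectors are $(L+1)\rho$-close. Given the counts, the permuted signals have the same law. It therefore suffices to prove

$$|\pi_c-\pi_{c+1}|\le2n^{-2}\qquad\text{for every gate }c.\tag{5}$$

**Step 2: isolating one pair.** Put $a=a(c)$ and $\alpha=\sigma_a$. Call the following variables *local*: $\zeta_c,\xi_c$, and the sets, vectors and matrix blocks of wire $a$. Let $R$ be the remaining randomness.

In both $\mathcal H_c$ and $\mathcal H_{c+1}$, the other blocks, the offset $z_c$, and the signal outside wire $a$ are the same functions of $R$. To see this, consider a gate $c'\ge c$. Its offset involves only the blocks and $g$-vectors of wire $c'$, and the blocks and $f$-vectors belonging to the controls of gates $c''>c'$. We have $c'\ne a$ because $a<c$, and $a(c'')\ne a$ by injectivity. Downward induction on $c'$ proves the claim.

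**Step 3: the offset is small.** With probability $1-\mathcal O(n^{-3})$, all of the following hold:

* $n^{-4}\le|\xi_{c'}|\le n$ and $1/2\le\lambda_{c'}\le2$ for every gate $c'$;
* all vectors $g_{i,\alpha'}$ and all underlying standard $N\times D$ matrices have norm at most $2\sqrt D$;
* the vector $p_0$ of every linked pair has norm at most $2\sqrt N$.

On this event, $\|f_{c',\alpha'}\|\le2n^4\theta_{c'}$, and

$$\|h_{c'}\|/\theta_{c'}\le4\sqrt D\,\epsilon+2n^5\epsilon^2\le5\sqrt D\,\epsilon .$$

Suppose that all blocks generated before visiting $c'$ have norm at most $3\sqrt D$. Then

$$\|z_{c'}\|\le3\sqrt{2nD}\cdot5\sqrt D\,\epsilon\le n^{-3}.$$

By (1), the new pair has $\|p_0\|,\|p_1\|\le\sqrt D$, so its blocks obey the same norm bound. By induction, $\|z_c\|\le n^{-3}$ with probability $1-\mathcal O(n^{-3})$.

**Step 4: masking the gate term.** In $\mathcal H_c$, the signal on the blocks of wire $a$ is

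$$\epsilon^{2\ell(a)}g_{a,\alpha}+\sigma_{b(c)}f_{c,\alpha}.$$

By Step 2, the vector $g_{a,\alpha}$ occurs nowhere else in the instance. Condition on all other variables. Both terms are supported on $S_{a,\alpha}$, and $\ell(a)<\ell(c)$. By (F1), deleting the second term costs

$$\mathcal O\big(\|f_{c,\alpha}\|\,\epsilon^{-2\ell(a)}\big)=\mathcal O(n^4\epsilon),$$

unless $\xi_c$ or $\lambda_c$ violates the bounds in Step 3. The total cost is $\mathcal O(n^{-3})$.

After this deletion, the two hybrids are the same randomized function of $R$ and of the triple formed by $S_{a,\alpha}$ and the two blocks of wire $a$. Given $R$, this triple comes from a linked pair with offset $z_c$ in $\mathcal H_c$, and from an unlinked pair in $\mathcal H_{c+1}$.

**Step 5: a test for the planted vector.** Suppose that (5) fails for infinitely many $r$, each time for some circuit, input and gate. Given $V\in\mathbb R^{D\times w}$, draw $R$ and obtain the triple from Lemma 6, rejecting if $\|z_c\|>n^{-3}$. Complete the instance, run the decoder, and accept if it succeeds. The test knows the signal, so it can check success. By Steps 2–4 and Lemma 6, its acceptance probabilities on null and planted inputs differ by at least $2n^{-2}-\mathcal O(n^{-3})\ge n^{-2}$.

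Since $n^5D\le\lfloor w^{1+\beta}\rfloor$, an instance of PSV contains $n^5$ disjoint groups of $D$ rows. Under either hypothesis, the column spans of these groups are independent, because the common factor $O$ does not affect them. Run the test independently on each group. Compare the acceptance frequency with the midpoint of the two acceptance probabilities. By Hoeffding's inequality, the resulting test errs with negligible probability.

**Step 6: implementing the test by a circuit.** In Lemma 6, generate $\Lambda$ by orthonormalizing the augmented input and multiplying by a uniform orthogonal matrix. Generate $Q$ by orthonormalizing the rows of $G(I-\Lambda\Lambda^\top)$, with $G$ standard. All random choices can then be made before the input is seen.

The real computations that depend on the input are these two orthonormalizations, together with matrix sums and products. Except with negligible probability, both orthonormalized matrices have their singular values in $[\sqrt D/2,2\sqrt D]$, and all precomputed numbers have magnitude at most $2^{\mathrm{poly}(n)}$. Polynomially many bits and polynomial time therefore give the accuracy required in (R).

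The decoder, including its offline part, has polynomial size. By averaging, we can fix the random choices and hardwire the precomputed numbers. This yields polynomial-size circuits with advantage $1-o(1)$ for infinitely many $w$, contradicting PSV. Thus (5) holds, and summing it over the gates completes the proof. ∎

### B.4. The shallow circuit

Let $p_*>0$ be a constant lower bound on the decoder's success probability. Draw the garbled matrix, its auxiliary vectors, the permutation and the dither. None of them depends on the circuit's input. We may therefore hardwire the decoder's advice, along with polynomial-precision approximations to the dither and to the vectors in Lemma 7.

On a given input, do the following.

1. Compute and round the dithered vector $y$, using Lemma 7. Iterated addition has depth $\mathcal O(\log n)$.
2. Apply the online circuit, which has depth $T$, and undo the permutation.
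3. Set $\hat\sigma_i=1$ exactly when the returned set meets $I_{i,1}$.
4. Check that $\hat\sigma$ agrees with the sources and satisfies every gate.

The last two steps have depth $\mathcal O(\log n)$. If the check passes, then $\hat\sigma=\sigma$. By Lemma 8 and (R), it passes with probability at least $p_*/2$ for each fixed input.

Run $\lceil2n/p_*\rceil$ independent copies in parallel. The probability that all copies fail on some input is at most $2^ne^{-n}<1$. As in Adleman (1978), fix the randomness so that some copy passes on every input. Output the OR, over the copies, of the check bit ANDed with the claimed output value. This circuit is correct on all inputs. It has polynomial size and depth $T+\mathcal O(\log n)$. ∎

## Appendix C. Remaining Proofs

**Proof of Proposition 1.** The expected sparsity is $nD\rho=(2+o(1))nw$. With probability $1-o(1)$, we have $nw\le s\le k$ and $\|\bar x\|\le1$, and every non-zero entry has magnitude at least $x_*=\epsilon^{2L}/d^2$. By (F2) and a union bound over supports, the RIP constant of $A/\sqrt N$ satisfies

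$$\delta_{3k}=\mathcal O\big(\sqrt{k\log d/N}\big)=\mathcal O\big(\sqrt{\log n/n}\big)$$

with probability $1-o(1)$. This gives the bound on the condition number.

Foucart (2011) shows that, when $\delta_{3k}<1/\sqrt3$, each noiseless HTP iteration multiplies the error by at most $\sqrt{2\delta_{3k}^2/(1-\delta_{2k}^2)}$. Here this factor is at most $n^{-1/3}$. After $\mathcal O(L)$ iterations the error is below $x_*$. Then $S^t$ contains the support, and the least-squares step returns $\bar x$.

For the decoder, omit the least-squares step. Thus $x^{t+1}$ keeps the $k$ largest entries of $q^t=x^t-\nabla F(x^t)$. With $U=\operatorname{supp}(\bar x)\cup S^{t+1}$,

$$\|x^{t+1}-\bar x\|\le2\|(q^t-\bar x)_U\|\le2\delta_{3k}\|x^t-\bar x\|.$$

Rounding errors enter this recursion additively. With $\mathcal O(L\log n)$ bits of precision, $\mathcal O(L)$ iterations bring the error below $x_*/2$. Thresholding at $x_*/2$ then gives the support. Each iteration consists of multiplications, iterated additions and comparisons, and has depth $\mathcal O(\log n)$. ∎

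**Proof of Corollary 3.** A language in $\mathsf P$ has polynomial-size circuits. Taking $L=r$ to be $C_0$ times their size, Theorem 2 turns a decoder of polylogarithmic depth into circuits of polylogarithmic depth for that language. Conversely, the decoder of Proposition 1 is a polynomial-time algorithm, given its parameters. If $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, each of its output bits has polynomial-size circuits of polylogarithmic depth. Part 2 follows from Theorem 2, since $\log n=o(L^{1-\tau})$. ∎

**Proof of Corollary 4.** With probability $1-o(1)$, all non-zeros have magnitude at least $x_*$. Thresholding $\hat x$ at $x_*/2$ then recovers the support, at additional depth $\mathcal O(\log n)$. ∎
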